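# Sharp Robustness Limits for Multiclass Probability Estimation by Weighted Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Class probabilities can be estimated by training a classifier under many class weights and combining the results. The consistency theory of this approach requires each classifier to approach its weighted Bayes rule, which a linear classifier generally cannot do. In this paper we determine how accurate the approach can be without that requirement. The classifiers are exact population minimizers, over linear functions, of a weighted 0–1 loss or a Fisher-consistent truncated hinge loss. The estimate may be any function of their labels and loss values, and the benchmark is the best multinomial logit approximation to the true probabilities. For every number of classes $K\ge3$, the best possible ratio of squared errors, in the worst case over distributions and dimensions, is exactly $K$. For two classes it is 1. When a logit model holds outside a set of probability $\varepsilon$, the best possible worst-case 1-norm error has order $\min\{1,\sqrt{\varepsilon\log K}\}$. One explicit scheme attains both limits. The volume-based scheme of Wu, Zhang and Liu (2010) does not: its 1-norm error can stay bounded away from zero when a logit model is within $O(K^{-1/2})$ of the truth.

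**Key Words and Phrases:** contamination, lower bound, model misspecification, multicategory classification, oracle inequality, truncated hinge loss.

## 1 Introduction

Let $(X,Y)$ have distribution $P$ on $\mathbb R^d\times\{1,\dots,K\}$. Multiclass probability estimation seeks the vector $p(x)$ with entries $p_k(x)=P(Y=k\mid X=x)$. If an error on class $k$ costs $\pi_k$, the Bayes rule is $\arg\max_k\pi_kp_k(x)$, and these rules determine $p(x)$ as $\pi$ varies. Langford and Zadrozny (2005) and Wang, Shen and Liu (2008) turned this observation into estimators for $K=2$. Wu, Zhang and Liu (2010) extended it to general $K$, using the truncated hinge loss of Wu and Liu (2007). Their direct scheme locates the weight at which all classes tie. Their indirect scheme inverts the volumes of the sets of weights on which each class wins.

The main argument for such methods is robustness, since no logit model is assumed. The classifiers must still be fitted within some function class, however. Three of the four simulations of Wu et al. (2010), and their data analysis, use linear functions. When the weighted Bayes rules are not linear, it is natural to ask whether the estimate is nearly as accurate as the best logit model on the same covariates.

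For two classes it is, because squared error is an average of weighted classification regrets (Schervish, 1989; Langford and Zadrozny, 2005). Gibbs and Tibshirani (2025) go further and combine binary weighted classifiers into one predictor that is competitive under all bounded proper losses. For more classes, Xu and Wang (2012), Wang, Zhang and Wu (2019) and Zeng and Zhang (2022) reduce the computational cost and prove consistency for sufficiently rich function classes. Hu, Tian and Yang (2026) obtain multiclass guarantees without a correct model, but through calibration and multiaccuracy rather than weighted classification. Duchi, Khosravi and Ruan (2018) characterize when two multiclass losses rank data representations in the same order. We know of no earlier result that quantifies what the whole family of weighted classifiers loses under misspecification.

We answer this question for the three error measures used by Wu et al. (2010). In the table, $\varepsilon$ is the error of the best logit model in the given measure. The second column is the best guarantee, valid for all distributions, that can be obtained from the labels and loss values of population-optimal weighted linear classifiers.

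| Error measure | Best guarantee | Result |
|---|---|---|
| Squared 2-norm, $K\ge3$ | $K\varepsilon$, and no smaller multiple of $\varepsilon$ | Theorems 1 and 2 |
| 1-norm | order $\min\{1,\sqrt{\varepsilon\log K}\}$ | Theorems 1 and 3 |
| Kullback–Leibler | $\varepsilon$ is attainable | Proposition 2 |

The first two rows are the main results. In the lower bounds, the classifiers give identical outputs at points whose probabilities differ. Neither a finer grid of weights nor recalibration on unlimited data can therefore remove the error. The upper bounds come from a single new distribution of weights.

Section 2 describes the losses and the recovery schemes under consideration. Section 3 gives the new scheme and its guarantees. Section 4 presents the lower bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 Weighted Classification and Probability Recovery

### 2.1 Losses and Votes

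Write $A_K$ for the probability simplex in $\mathbb R^K$ and $e_1,\dots,e_K$ for its vertices.

**Definition 1.** A non-increasing loss $\ell:\mathbb R\to[0,1]$ is *admissible* if $\ell(1)=0$ and
$$\ell(u)+(K-1)\ell(-u)\ge K-1\qquad\text{for all }u\ge0. \tag{1}$$
The *vote* of a score vector $z\in\mathbb R^K$ for class $k$ is $\rho_k(z)=1-\ell(z_k-\max_{j\ne k}z_j)$. The argument of $\ell$ is the *margin* of class $k$.

The 0–1 loss $I(u\le0)$ is admissible. So is the normalized truncated hinge loss
$$\ell(u)=\min\{(1-u)_+,\,1-s\}/(1-s),\qquad -1/(K-1)\le s\le0. \tag{2}$$
Indeed, with $\gamma=-s$, condition (1) reads $\gamma+\min(u,1)+(K-1)(\gamma-u)_+\le1+\gamma$, and the left side is at most $\max(K\gamma,1+\gamma)$. For $K\ge3$, the range in (2) is exactly the Fisher-consistent range found by Wu et al. (2010).

Throughout, $\ell$ is admissible. A margin of at least 1 then earns the vote 1. A margin of at most 0 earns at most $1/2$, because $\ell(0)\ge(K-1)/K$.

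**Lemma 1.** *For every $z$, $\sum_k\rho_k(z)\le1$. More generally, let $T$ be a set of classes, and let the vectors $z^k$, $k\in T$, satisfy $z^k_k\le z^j_k$ for all $j,k\in T$. Then $\sum_{k\in T}\rho_k(z^k)\le1$.*

Minimizing the $\pi$-weighted risk is the same as maximizing the *gain*
$$G_\pi(f)=E[\pi_Y\rho_Y(f(X))].$$
Votes are unchanged when one function is added to all scores, so we omit the usual sum-to-zero constraint.

### 2.2 Benchmarks and Recovery Schemes

Let $\mathcal F$ be a class of score functions that is closed under $f\mapsto c(f+b)$ for $c>0$ and $b\in\mathbb R^K$. Its logit model $\mathcal Q$ consists of the probability functions $q_k\propto e^{f_k}$, $f\in\mathcal F$. *Linear learning* takes $\mathcal F$ to be all affine functions, and $\mathcal Q$ is then the baseline logit model. The benchmarks are
$$\varepsilon_1=\inf_{q\in\mathcal Q}E\|q(X)-p(X)\|_1,\qquad \varepsilon_2=\inf_{q\in\mathcal Q}E\|q(X)-p(X)\|_2^2 .$$

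Let $f^\pi\in\mathcal F$, $\pi\in A_K$, be the fitted classifiers, jointly measurable in $(\pi,x)$. For an unnormalized $\pi$, we write $f^\pi$ for the classifier at $\pi/\sum_k\pi_k$. The *output* of $f^\pi$ at $x$ consists of its label $\arg\max_kf_k^\pi(x)$ and its vote vector $\rho(f^\pi(x))$.

**Definition 2.** A *recovery scheme* is any rule that produces $\hat p:\mathbb R^d\to A_K$ with $\hat p(x)=\hat p(x')$ whenever every $f^\pi$ has the same output at $x$ and $x'$. The rule may depend on $P$ in any way.

The direct and indirect schemes are recovery schemes, and so is any recalibration of them. Rules that read the raw scores are excluded. Raw linear scores can reveal $x$ itself, so with them the definition could impose no restriction at all.

## 3 Methodology

### 3.1 Projection Scheme for Probability Recovery

Let $\xi_0,\xi_1,\dots,\xi_K$ be independent standard exponential variables, and draw the weights as
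$$\pi_k=\frac1{\xi_k+\xi_0/K},\qquad k=1,\dots,K. \tag{3}$$
Write $E_\pi$ for expectation under (3). By the Laplace transform,
$$\kappa:=E_\pi\pi_k=\int_0^\infty\frac{dt}{(1+t)(1+t/K)}=\frac{K\log K}{K-1}\le2\log K .$$
Define the convex function $\varphi(r)=E_\pi\max_k\pi_kr_k$.

**Projection Scheme:**

1. Train the weighted classifiers $f^\pi$.
2. At $x$, form the weighted vote totals $v_k(x)=E_\pi[\pi_k\rho_k(f^\pi(x))]$.
3. Return $\hat p(x)=\arg\max_{r\in A_K}\{\langle v(x),r\rangle-\varphi(r)\}$.

Functions of the form $\varphi$ are familiar in extreme value theory (Molchanov, 2008). Step 3 adapts de Finetti's argument that an incoherent forecast is dominated by its projection; see Predd et al. (2009). The new ingredient is the law (3).

### 3.2 Theoretical Properties

Let $D(p,q)=\varphi(p)-\langle\nabla\varphi(q),p\rangle$. This is the regret of the rule $\arg\max_k\pi_kq_k$ when the truth is $p$, averaged over (3).

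**Proposition 1.** *For all $K\ge2$ and $p,q\in A_K$,*
$$\tfrac12\|p-q\|_2^2\le D(p,q)\le\tfrac K2\|p-q\|_2^2,\qquad \tfrac1{10}\|p-q\|_1^2\le D(p,q)\le\kappa\|p-q\|_1 .$$

Define the *shortfall* of the fitted classifiers by
$$\Delta=E_\pi\Big[\sup_{f\in\mathcal F}G_\pi(f)-G_\pi(f^\pi)\Big].$$
It accounts for sampling error, penalization and inexact optimization. It is measured within $\mathcal F$, so it is zero for exact population maximizers however badly $\mathcal F$ is specified.

**Theorem 1.** *For every $K\ge2$, every distribution $P$ and every class $\mathcal F$ as in Section 2.2, the projection scheme satisfies*
$$E\|\hat p(X)-p(X)\|_2^2\le K\varepsilon_2+2\Delta,\qquad E\|\hat p(X)-p(X)\|_1\le\sqrt{20\,\varepsilon_1\log K+10\Delta}.$$

**Remark 1.** Suppose that each $f^\pi$ maximizes the empirical gain over affine functions, and let $P_n$ be the empirical distribution of an i.i.d. sample. Then
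$$\Delta\le2K\kappa\max_k\sup_f\big|(P_n-P)\{I(Y=k)\rho_k(f(X))\}\big|.$$
This tends to zero almost surely, since the upper level sets of $\rho_k(f(\cdot))$ are intersections of $K-1$ halfspaces and form a VC class. Also, $\varphi$ is 1-strongly convex on $A_K$, so $v\mapsto\hat p$ is 1-Lipschitz in the 2-norm. Errors from approximating Step 2 with finitely many weights are thus not amplified.

**Remark 2.** For $K=2$, one may replace (3) by $\pi=(1-\theta,\theta)$ with $\theta$ uniform. Then $D(p,q)=(p_1-q_1)^2/2$, and the same proof gives the classical factor 1 in place of $K$.

For comparison, Kullback–Leibler error requires no factor for any $K$. Take $\pi_k=1/\xi_k$, and let $\tilde\Delta$ be the shortfall under this law. With the same law, set $L_k(x)=E_\pi[\pi_k\{1-\rho_k(f^\pi(x))\}]$ and $\tilde p_k(x)\propto e^{-L_k(x)}$.

**Proposition 2.** $E\,\mathrm{KL}(p(X)\|\tilde p(X))\le\inf_{q\in\mathcal Q}E\,\mathrm{KL}(p(X)\|q(X))+\tilde\Delta$, *whenever the right side is finite.*

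## 4 Limits of Probability Recovery

In this section learning is linear, and the classifiers are exact maximizers of $G_\pi$. Maximizers need not be unique. We say that a lower bound holds for *every recovery scheme* if both of the following are true.

(a) There is a family of maximizers $(f^\pi)_{\pi\in A_K}$ for which all recovery schemes obey the bound.

(b) There is a finite union of hyperplanes such that, for every family of maximizers, all recovery schemes that ignore the weights in that union obey the bound.

Part (b) shows that the bounds do not come from unfavorable tie-breaking.

### 4.1 Squared Error

**Theorem 2.** *Let $K\ge3$ and $C<K$. There is a finitely supported $P$, in dimension $d\le K^3$, such that every recovery scheme has*
$$E\|\hat p(X)-p(X)\|_2^2>C\varepsilon_2 .$$

The example has one common class and $K-1$ rare ones. One group of points shows *which* rare class can occur. A second group shows *whether* the rare classes occur. The geometry lets a linear classifier use only one of the two signals. The first is at least as valuable under every weight vector, but the second is worth nearly $K$ times as much in squared error.

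### 4.2 Contamination

**Theorem 3.** *Let $K\ge2$ and $0<\varepsilon\le1$. There is a finitely supported $P$, in dimension $K+4$, that follows a baseline logit model outside a set of probability at most $\varepsilon$, such that every recovery scheme has*
$$E\|\hat p(X)-p(X)\|_1\ge\tfrac1{243}\min\{1,\sqrt{\varepsilon\log K}\}.$$

Any distribution that follows a logit model outside a set of probability $\varepsilon$ has $\varepsilon_1\le2\varepsilon$. Theorem 1 therefore gives the matching bound $\sqrt{40\,\varepsilon\log K}$. In particular, the worst-case error can be made to vanish if and only if $\varepsilon\log K\to0$.

### 4.3 The Indirect Scheme

In the limit of a fine grid, the indirect scheme returns the vector $r$ that solves $h_k(r)=\mathrm{prop}_k$ for all $k$. Here $\mathrm{prop}_k$ is the fraction of $A_K$, by volume, on which $f^\pi$ labels $x$ as $k$, and $h_k(r)$ is the fraction on which $k=\arg\max_j\pi_jr_j$.

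**Proposition 3.** *Let $K=2n$ with $n\ge64$, and use the loss (2). There is a finitely supported $P$ in dimension 2 with $\varepsilon_1\le16/\sqrt n$ such that, for every family of maximizers, this estimate has expected 1-norm error at least $1/8$.*

On the same distributions, the error of the projection scheme is $O(K^{-1/4}\sqrt{\log K})$.

## 5 Conclusion

We have determined how much accuracy population-optimal weighted linear classifiers can retain when the logit model is wrong. They lose nothing in Kullback–Leibler error. In the worst case they lose exactly a factor $K$ in squared error for $K\ge3$, and contamination of size $\varepsilon$ causes 1-norm error of order $\min\{1,\sqrt{\varepsilon\log K}\}$. Reaching these limits requires changing only the distribution of weights and the final recovery step.

We have not addressed the cost of the nonconvex optimization, whose inexactness enters through $\Delta$. The dimension in Theorems 2 and 3 grows with $K$, and the sharp limits in a fixed dimension remain open.

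## Appendix

**Proof of Lemma 1.** A top class of $z$ has some margin $u\ge0$, and all other classes have margins at most $-u$. Thus (1) gives the first claim. For the second, let $z$ be the coordinatewise minimum of the $z^j$. For $k\in T$ we have $z\le z^k$ and $z_k=z_k^k$, so $\rho_k(z^k)\le\rho_k(z)$. ∎

The proof of Proposition 1 uses the following inequality. Write $\mathrm{Var}_p(y)=\sum_{i<j}p_ip_j(y_i-y_j)^2$ for the variance of $y$ under $p$.

**Lemma 2.** *For $K\ge2$, $p\in A_K$ and $y\in\mathbb R^K$,*
$$\sum_{i<j}\{1-\max(p_i,p_j)\}(y_i-y_j)^2\ge(K-1)\mathrm{Var}_p(y).$$

*Proof.* We use induction on $K$. For $K=2$ the claim is $\min(p_1,p_2)\ge p_1p_2$. Let $K\ge3$. If all $p_i\le1/2$ and $\bar y$ is the unweighted mean, the left side is at least
$$\tfrac K2\sum_i(y_i-\bar y)^2\ge K\sum_ip_i(y_i-\bar y)^2\ge K\,\mathrm{Var}_p(y).$$

Otherwise, assume $a=p_1>1/2$ and $y_1=0$. Put $b=1-a$ and write $p_i=bq_i$ for $i\ge2$, with $q\in A_{K-1}$. All indices below are at least 2. We have $\mathrm{Var}_p(y)=ab\sum_iq_iy_i^2+b^2\mathrm{Var}_q(y)$, and the left side of the lemma equals
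$$b\sum_jy_j^2+a\sum_{i<j}(y_i-y_j)^2+b\sum_{i<j}\{1-\max(q_i,q_j)\}(y_i-y_j)^2 .$$
Multiply $ab\,y_i^2\le by_j^2+a(y_i-y_j)^2$ by $q_i$ and sum over all $i$ and $j$. Since $q_i+q_j\le1$ for $i\ne j$, the first two terms total at least $(K-1)ab\sum_iq_iy_i^2$. By induction the third is at least $b(K-2)\mathrm{Var}_q(y)$, which is at least $(K-1)b^2\mathrm{Var}_q(y)$ because $b\le1/2$. ∎

**Proof of Proposition 1.**

*Step 1: the Hessian.* For nonzero $p\ge0$, the maximizer of $\pi_kp_k$ is almost surely unique. By dominated convergence,
$$\partial_i\varphi(p)=E_\pi[\pi_iI(i=\arg\max_k\pi_kp_k)]\in[0,\kappa], \tag{4}$$
and this is continuous in $p$. Hence $\langle\nabla\varphi(p),p\rangle=\varphi(p)$, and $D$ is the Bregman divergence of $\varphi$.

The vector $(1/\pi_k)_k$ has density
$$g(z)=\int_0^{\min_kz_k}Ke^{-Kt}\prod_ke^{-(z_k-t)}\,dt=K(\min_kz_k)\,e^{-\sum_kz_k}.$$
For $p>0$, substituting $z_i=rp_i$ in (4) gives
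$$\partial_i\varphi(p)=\int_0^\infty\frac{dr}r\int_{z_k>rp_k,\ k\ne i}g(z)\big|_{z_i=rp_i}\,dz_{-i}.$$
We may differentiate in $p_j$, $j\ne i$, under the outer integral, since the resulting integrand is continuous and bounded by $Krp_ie^{-rp_i}$. At an interior point of $A_K$ we obtain
$$c_{ij}:=-\partial_j\partial_i\varphi(p)=K\,E\min\Big\{\xi_0p_i,\ \xi_0p_j,\ \min_{k\ne i,j}(\xi_0p_k+\xi_k)\Big\}. \tag{5}$$
As $\partial_i\varphi$ depends only on the ratios $p_j/p_i$, the function $\varphi$ is $C^2$ on the open orthant, and $p_i\partial_i^2\varphi=\sum_{j\ne i}p_jc_{ij}$. For $\delta$ with $\sum_i\delta_i=0$, put $u_i=\delta_i/p_i$. Then
$$H:=\delta^T\nabla^2\varphi(p)\,\delta=\sum_{i<j}c_{ij}\,p_ip_j(u_i-u_j)^2 .$$

*Step 2: upper bound on $H$.* Let $m_{ij}=\min(p_i,p_j)$. By (5), $c_{ij}\le Km_{ij}$. The matrix $(m_{ij})$ is positive semidefinite, being a Brownian covariance matrix. Hence
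$$H/K\le\sum_ip_iu_i^2\sum_jp_jm_{ij}-\sum_{i,j}m_{ij}\delta_i\delta_j\le\sum_ip_i^2u_i^2=\|\delta\|_2^2 .$$

*Step 3: lower bounds on $H$.* Dropping the terms $\xi_0p_k$, $k\ne i,j$, in (5) leaves an exponential variable of rate $1/m_{ij}+K-2$. Thus
$$c_{ij}\ge Kp_ip_j/R_{ij},\qquad R_{ij}=\max(p_i,p_j)+(K-2)p_ip_j .$$
For any $y$ we have $\langle\delta,y\rangle=\sum_{i<j}p_ip_j(u_i-u_j)(y_i-y_j)$. The Cauchy–Schwarz inequality gives
$$\langle\delta,y\rangle^2\le\frac HK\sum_{i<j}R_{ij}(y_i-y_j)^2 . \tag{6}$$
Take $y=\delta$. By Lemma 2, the sum in (6) is at most $\sum_{i<j}(\delta_i-\delta_j)^2=K\|\delta\|_2^2$, so $H\ge\|\delta\|_2^2$.

Next take $y_i=I(\delta_i>0)$. The left side of (6) is $\|\delta\|_1^2/4$. Using $\max(p_i,p_j)\le p_i+p_j$, the sum is at most $K-1+(K-2)/4\le5K/4$. So $H\ge\|\delta\|_1^2/5$.

Taylor's formula now gives the first three inequalities for interior $p,q$, and continuity extends them to $A_K$. Finally, by (4),
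$$D(p,q)\le D(p,q)+D(q,p)=\langle\nabla\varphi(p)-\nabla\varphi(q),p-q\rangle\le\kappa\|p-q\|_1 .\qquad∎$$

**Proof of Theorem 1.** Fix $x$. Lemma 1 gives $\langle v,r\rangle\le\varphi(r)$ for all $r\in A_K$. Optimality of $\hat p$ gives $\langle v-\nabla\varphi(\hat p),p-\hat p\rangle\le0$. Therefore
$$\langle v,p\rangle\le\langle\nabla\varphi(\hat p),p\rangle+\langle v,\hat p\rangle-\varphi(\hat p)\le\langle\nabla\varphi(\hat p),p\rangle .$$
Averaging over $X$ yields $E\,D(p,\hat p)\le E\varphi(p)-E_\pi G_\pi(f^\pi)$.

Let $q\in\mathcal Q$ have scores $f$. For almost every $\pi$, the maximizer of $\pi_kq_k(X)$ is almost surely unique. As $c\to\infty$, the classifier $c(f+\log\pi)\in\mathcal F$ gives its whole vote to that maximizer. By (4), $E_\pi\sup_{\mathcal F}G_\pi\ge E\langle\nabla\varphi(q),p\rangle$. Hence
$$E\,D(p,\hat p)\le E\,D(p,q)+\Delta .$$
Both claims follow from Proposition 1, the second with Jensen's inequality. ∎

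**Proof of Proposition 2.** For $q\in A_K$ with $q_k>0$, conditioning on $\xi_k$ gives Frullani's integral:
$$E_\pi[\pi_kI(k\ne\arg\max_j\pi_jq_j)]=\int_0^\infty\frac{e^{-t}-e^{-t/q_k}}t\,dt=-\log q_k .$$
Comparison with $c(f+\log\pi)$, as above, yields $E\,L_Y(X)\le E[-\log q_Y(X)]+\tilde\Delta$ for $q\in\mathcal Q$. In particular $Z=\sum_ke^{-L_k}$ is almost surely positive.

By Lemma 1 and the same integral, every $r\in A_K$ satisfies
$$\sum_kr_kL_k\ge E_\pi\Big[\sum_k\pi_kr_k-\max_k\pi_kr_k\Big]=-\sum_kr_k\log r_k ,$$
where terms with $r_k=0$ are omitted. Taking $r=\tilde p$ gives $Z\le1$. Thus $-\log\tilde p_k\le L_k$, and subtracting the conditional entropy of $Y$ finishes the proof. ∎

**A reduction for Theorems 2 and 3.** In each construction we exclude a finite union of hyperplanes, including the coordinate hyperplanes, and call the remaining weights *generic*. We designate certain pairs of support points as *twins*, and prove two facts for every generic $\pi$.

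(i) Some maximizer of $G_\pi$ has a vote vector in $\{e_1,\dots,e_K\}$ at every support point.

(ii) Every maximizer has a common vote vector $e_k$ at the two points of each twin pair.

A vote vector $e_k$ forces the label $k$. So (ii) gives $\hat p(x)=\hat p(x')$ on twins in the setting of part (b).

For part (a), choose one classifier for each of the finitely many vote patterns that arise in (i). The largest of their gains equals $\sup_fG_\pi(f)$ at generic $\pi$. Both functions are Lipschitz in $\pi$, so they agree on all of $A_K$. This finite list therefore supplies a measurable family of maximizers that never separates twins.

After (i) and (ii), it thus suffices to bound the error of estimates that agree on twins. We describe $P$ by unnormalized masses, which does not affect the maximizers.

**Proof of Theorem 2.** Let $m=K-1\ge2$, $\mathcal I=\{2,\dots,K\}$ and $e_{\mathcal I}=\sum_{k\in\mathcal I}e_k$. Fix $t\in(0,1)$ and $L>t^{-1}\log\{(m-1)/t\}$.

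*Step 1: the core.* The core points $a_l$ $(l\in\mathcal I)$, $b_+$ and $b_-$ are distinct standard basis vectors of $\mathbb R^d$. Their vectors of label masses are
$$a_l:\ (1+t)(e_1+te_l),\qquad b_+:\ e_1+te_{\mathcal I},\qquad b_-:\ (m-1)e_1+t^2e_{\mathcal I}.$$
The twins are $b_+$ and $b_-$.

Given an affine $f$, subtract $f_1$ from all scores, so that $f_1\equiv0$, and let $w_k$ be the gradient of $f_k$. For $k,j,l\in\mathcal I$ with $l\ne j$, put
$$\beta_k=f_k(b_+)-f_k(b_-),\qquad\alpha_{jl}=f_j(a_j)-f_j(a_l).$$
Take further basis vectors $y_{kj}$ $(k,j\in\mathcal I)$, and consider the constraints
$$\beta_k<w_k^Ty_{kj},\qquad w_k^Ty_{kj}<w_j^Ty_{kj}\ \ (k\ne j),\qquad w_j^Ty_{kj}<-L\alpha_{jl}. \tag{7}$$
Each has the form $(w_i-w_{i'})^Tz>0$ for a fixed vector $z$. The pair of classes $\{i,i'\}$ is $\{k,1\}$, $\{j,k\}$ and $\{1,j\}$, respectively. The constraints imply
$$\beta_k+L\alpha_{jl}<0 . \tag{8}$$
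Conversely, any core scores that satisfy (8) for all $k,j,l$ can be extended to satisfy (7), by choosing the coefficients of the $y_{kj}$.

*Step 2: anchors.* For each constraint $(w_i-w_{i'})^Tz>0$, take a new basis vector $o$. Add the point $o$ with label $i'$ and the point $o+\Lambda z$ with label $i$. Both have mass $M$, where $M$ exceeds twice the total core mass. The constant $\Lambda>0$ is chosen in Step 5. The dimension is $m^3+2m^2+2\le K^3$.

If the constraint fails, one of its anchors has margin at most 0, which forfeits gain at least $M\min(\pi_i,\pi_{i'})/2$. If it holds with slack $\zeta$, the coefficients of $o$ can be chosen so that both anchors have margin $\Lambda\zeta/2$. To do so, set $(f_i-f_{i'})(o)=-\Lambda\zeta/2$ and make all other scores at $o$ very negative.

*Step 3: a candidate.* Let $\tau=t\max_{k\in\mathcal I}\pi_k$. Generic weights are positive, have distinct entries, and satisfy $\tau\ne\pi_1$ and $(1+t)\tau\ne m\pi_1$. The Bayes gain and the best constant-label gain on the points $a_l$ are
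$$U^+=(1+t)\sum_l\max(\pi_1,t\pi_l),\qquad U^0=(1+t)\max(m\pi_1,\tau).$$
On the twins they are
$$V^+=\max(\pi_1,\tau)+\max\{(m-1)\pi_1,t\tau\},\qquad V^0=\max\{m\pi_1,(1+t)\tau\}.$$
Put $J=\min\{(\tau-\pi_1)_+,(m-1)\pi_1\}$. We have $U^+\ge(1+t)\{\max(\pi_1,\tau)+(m-1)\pi_1\}$ and $V^+-V^0=\min\{(\tau-\pi_1)_+,((m-1)\pi_1-t\tau)_+\}$. Therefore
$$U^+-U^0\ge(1+t)J,\qquad V^+-V^0\le J. \tag{9}$$

Set $f_j(a_l)=-2$ for $l\ne j$. Set $f_j(a_j)=1$ if $t\pi_j>\pi_1$, and $f_j(a_j)=-1$ otherwise. Set every $\beta_k=-3L-1$. If the best constant label on the twins is 1, take $f_k(b_-)=-1$ for all $k\in\mathcal I$. If it is $k^*\in\mathcal I$, take $f_k(b_+)=I(k=k^*)$.

Then (8) holds. After extending and rescaling, this classifier has margin at least 1 for some label at every support point. It earns the full anchor gain and core gain $U^++V^0$.

*Step 4: optimality.* Let $f$ be arbitrary. Let $\theta$ be the largest value of $\min(\pi_i,\pi_{i'})$ among its failed constraints, with $\theta=0$ if none fails. Put $T=\{k:\pi_k>\theta\}$. All constraints between two classes of $T$ hold.

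If $\theta>0$, the classes outside $T$ earn less than $M\theta/2$ on the core, while at least $M\theta/2$ is forfeited on the anchors. Let $U_T$ and $V_T$ be the gains earned by the classes of $T$ on the $a_l$ and on the twins. We show that
$$U_T+V_T\le U^++V^0 . \tag{10}$$
Always $U_T\le U^+$ and $V_T\le V^+$. Below we abbreviate $\rho_k(f(x))$ to $\rho_k(x)$.

*Case 1: $1\notin T$.* Then $V_T\le(1+t)\tau\le V^0$.

*Case 2: $1\in T$, and $\beta_k<0$ for all $k\in T\cap\mathcal I$.* Let $r=\rho_1(b_-)$ and $S=\sum_{k\in T\cap\mathcal I}\rho_k(b_+)$. Lemma 1, with $z^1=f(b_-)$ and $z^k=f(b_+)$, gives $r+S\le1$. Also,
$$\begin{aligned}V_T&\le\pi_1(1-S)+\tau S+(m-1)\pi_1r+t\tau(1-r)\\&=r\,m\pi_1+S(1+t)\tau+(1-r-S)(\pi_1+t\tau).\end{aligned}$$
Since $\pi_1+t\tau\le\{1/m+t/(1+t)\}V^0<V^0$, we get $V_T\le V^0$. Equality forces $r=1$ if $m\pi_1>(1+t)\tau$, and $S=1$ otherwise. Equality in the first line then forces both twins to give their whole vote to the best constant label.

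*Case 3: $1\in T$, and $\beta_k\ge0$ for some $k\in T\cap\mathcal I$.* The constraints within $T$ give $\alpha_{jl}<0$ for all $j\in T\cap\mathcal I$ and $l\ne j$. Lemma 1, with $z^j=f(a_j)$ and $z^1=f(a_l)$, gives
$$\max_l\rho_1(a_l)+\sum_{j\in T\cap\mathcal I}\rho_j(a_j)\le1 .$$
Hence $U_T\le U^0$. By (9), $U_T+V_T\le U^++V^0-tJ$. Equality in (10) requires $\tau<\pi_1$ and $V_T=V^+$. Class 1 is then the strict Bayes label at both twins, so both vote $e_1$.

Thus the candidate is a maximizer, and every maximizer has $\theta=0$ and equality in (10). This proves (i) and (ii).

*Step 5: the errors.* Let $t\to0$ with $K$ fixed. The twins have masses $n_+\to1$ and $n_-\to m-1$, and $p(b_+)-p(b_-)=t(e_{\mathcal I}-me_1)+O(t^2)$. An estimate that agrees on the twins has unnormalized squared error at least
$$\frac{n_+n_-}{n_++n_-}\|p(b_+)-p(b_-)\|_2^2=(m-1)(m+1)t^2+O(t^3).$$

Now take the logit model $q$ with core scores
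$$f_k(b_+)=\log t,\qquad f_k(b_-)=\log\frac{t^2}{m-1},\qquad f_j(a_l)=\log\frac tm-tI(j=l).$$
By the choice of $L$ these satisfy (8). Extend them as in Steps 1 and 2, and take $\Lambda$ so large that the total squared error on the anchors is at most $t^3$. The model is exact at the twins, and $p(a_l)-q(a_l)=t(e_l-e_{\mathcal I}/m)+O(t^2)$. Its unnormalized error is therefore $(m-1)t^2+O(t^3)$. The ratio of the two errors tends to $m+1=K$. ∎

**Proof of Theorem 3.** Set
$$N=\Big\lceil\max\big\{\log_2K,\ 3\sqrt{(\log K)/\varepsilon}\big\}\Big\rceil,\qquad\lambda=K^{1/N}\le2,\qquad\eta=\frac{\lambda-1}{\lambda+1}.$$
Then $(\log K)/(3N)\le\eta\le(\log K)/(2N)$, so
$$\frac{2\eta\lambda}N<\frac\varepsilon4,\qquad\eta\ge\frac1{18}\min\{1,\sqrt{\varepsilon\log K}\}. \tag{11}$$

*Step 1: the distribution.* Split the classes into sets $\mathcal I_+$ and $\mathcal I_-$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, and let $\sigma_k=\pm1$ accordingly. Let $a$ have i.i.d. coordinates on $\{1,\lambda,\dots,\lambda^{N-1}\}$, with $\Pr(a_k=\lambda^i)\propto\lambda^{-i}$ and mean $\bar a\ge1$. Thus
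$$\lambda^i\Pr(a_k=\lambda^i)=\bar a/N,\qquad i=0,\dots,N-1. \tag{12}$$

Write points as $(u,\omega,y_1,y_2,y_3)\in\mathbb R^K\times\mathbb R^4$. For each $a$, the twins are $x_{a,\omega}=(\log a,\omega,0,0,0)$, $\omega=\pm1$. Label $k$ at $x_{a,\omega}$ has mass
$$\Pr(a)\,a_k(1+\eta\sigma_k\omega)/(2K\bar a).$$
These masses sum to 1. They follow the logit model with scores $u_k+\tfrac12\sigma_k\omega\log\lambda$.

For each class $k$, add two contaminating points with label $k$ and mass $\varepsilon/(2K)$ each:
$$\begin{aligned}k\in\mathcal I_+:&\quad(0,-1,k,0,1),\quad(0,-1,k,K+1,1);\\ k\in\mathcal I_-:&\quad(0,1,0,k,1),\quad(0,1,K+1,k,1).\end{aligned}$$
A positive $\pi$ is generic if $\pi_k/\pi_j\ne\lambda^i$ whenever $k\ne j$ and $i$ is an integer with $|i|\le N$. Put $c_k=\pi_ka_k$ and $c_*=\max_kc_k$.

*Step 2: a candidate.* Let $y_{(k)}$ be $y_1$ for $k\in\mathcal I_+$ and $y_2$ for $k\in\mathcal I_-$. Define
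$$f_k=B\{u_k+(1-y_3)\log\pi_k\}-(K+1)^2\sigma_k\omega+2ky_{(k)}-k^2 .$$
The first term vanishes at the contaminating points, and each of them has margin at least 1. For large $B$, the unique class attaining $c_*$ has margin at least 1 at both twins $x_{a,\pm1}$, for every $a$. The candidate thus earns the full gain on the contamination and gain $E[c_*]/(K\bar a)$ on the twins.

*Step 3: optimality.* Given any affine $f$, call a class *intact* if both of its contaminating points have positive margin. A class $k$ that is not intact forfeits at least $\varepsilon\pi_k/(4K)$.

Suppose $k\in\mathcal I_+$ and $j\in\mathcal I_-$ are intact. By convexity, $f_k>f_j$ at $(0,-1,k,j,1)$ and $f_j>f_k$ at $(0,1,k,j,1)$. Hence the coefficient of $\omega$ is smaller in $f_k$ than in $f_j$. After subtracting a common multiple of $\omega$ from all scores, we may therefore assume
$$f_k(x_{a,\sigma_k})\le f_k(x_{a,-\sigma_k})\qquad\text{for all $a$ and all intact }k. \tag{13}$$

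The gain on the twins is $E[g_a]/(K\bar a)$, where
$$g_a=\tfrac12\sum_{\omega}\sum_kc_k(1+\eta\sigma_k\omega)\,\rho_k(f(x_{a,\omega})).$$
Let $T_a=\{k:\lambda c_k>c_*\}$. The coefficient $c_k(1+\eta\sigma_k\omega)$ is at most $c_*(1+\eta)$ if $k\in T_a$ and $\omega=\sigma_k$. It is at most $c_*(1-\eta)$ otherwise, since $1+\eta=\lambda(1-\eta)$. By genericity, these bounds are strict unless $c_k=c_*$. It follows that
$$g_a\le c_*(1-\eta)+\eta c_*\sum_{k\in T_a}\rho_k(f(x_{a,\sigma_k})).$$
The last sum is always at most 2. It is at most 1 if $|T_a|=1$. By (13) and Lemma 1, it is also at most 1 if all classes in $T_a$ are intact. Consequently,
$$g_a\le c_*+\eta\lambda\sum_{k\text{ not intact}}\pi_ka_k\,I(k\in T_a,\ |T_a|\ge2).$$

The event in the indicator implies $\lambda^{-1}<c_k/\max_{j\ne k}c_j<\lambda$. Given the other coordinates of $a$, this allows at most two values of $a_k$. By (12), the gain on the twins exceeds that of the candidate by at most
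$$\frac{2\eta\lambda}{KN}\sum_{k\text{ not intact}}\pi_k .$$
By (11), this is strictly less than the forfeited gain unless all classes are intact.

So the candidate is a maximizer. Moreover, every maximizer has all classes intact and $g_a=c_*$ for every $a$. The strict coefficient bounds then force zero votes for all classes with $c_k<c_*$, and hence a full vote for the remaining class at both twins. This proves (i) and (ii).

*Step 4: the error.* Let $S_\pm=\sum_{k\in\mathcal I_\pm}a_k$, $S=S_++S_-$ and $W=S_+-S_-$. The point $x_{a,\omega}$ has mass $\Pr(a)(S+\eta\omega W)/(2K\bar a)$. The conditional probability of $\mathcal I_+$ there is $S_+(1+\eta\omega)/(S+\eta\omega W)$. Hence
$$\|p(x_{a,1})-p(x_{a,-1})\|_1\ge\frac{8\eta S_+S_-}{S^2-\eta^2W^2}.$$
An estimate that agrees on this pair incurs at least this distance times the smaller of the two masses. Summing over $a$, its unnormalized error is at least $2\eta\,E[S_+S_-/S]/(K\bar a)$.

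Let $\mu_\pm=ES_\pm$. Since $a_k\le K$, we have $ES_\pm^2\le\mu_\pm^2+K\mu_\pm$. By independence and the Cauchy–Schwarz inequality,
$$E\frac{S_+S_-}S\ge\frac{(\mu_+\mu_-)^2}{E[S_+S_-S]}\ge\frac{\mu_+\mu_-}{K\bar a+2K}\ge\frac{2K\bar a}{27}.$$
Dividing by the total mass $1+\varepsilon\le2$, the error is at least $2\eta/27$. Now apply (11). ∎

**Proof of Proposition 3.** Put $\gamma=16/\sqrt n\le2$. At the origin, give mass $1/n$ to each label $k\le n$. At $u_k=(k,1)$, give mass $3/n$ to label $k\le n$. For $j>n$, let $\tau_j=j/(2n+1)\in(1/2,1)$, and give mass $\gamma/n$ to label $j$ at each of $(0,\tau_j)$ and $(n,\tau_j)$. The total mass is $4+2\gamma\le8$.

Consider the logit scores $B(2kx_1-k^2x_2)$ for $k\le n$ and $-B$ for $j>n$. As $B\to\infty$ they become exact at the origin and at every $u_k$. Hence $\varepsilon_1\le4\gamma/(4+2\gamma)\le\gamma$.

Maximizers exist because the gain is a bounded, continuous, piecewise linear function of the coefficients. Take the scores $2kx_1-k^2+B(2x_2-1)$ for $k\le n$ and $B(2\tau_jx_2-\tau_j^2)$ for $j>n$. For large $B$ they earn the full gain away from the origin. A maximizer therefore forfeits no more away from the origin than it earns at the origin.

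Suppose that $\pi>0$ and
$$\max_{k\le n}\pi_k<\frac\gamma2\sum_{j>n}\pi_j . \tag{14}$$
For a maximizer $f$, call $k\le n$ *active* if its margin at the origin is at least $s$. Note that $s\ge-1/3$. The gain at the origin is at most $\max_{k\le n}\pi_k/n$, and also at most $\sum_{k\text{ active}}\pi_k/n$. We claim that no class is active.

If some active $k$ has margin at least $1/2$ at $u_k$, then $(f_k-f_j)(\tau_ju_k)\ge\tau_j/2+(1-\tau_j)s>0$ for every $j>n$. The point $\tau_ju_k$ lies between the two points of class $j$, so one of those has negative margin. The forfeited gain is at least $\gamma\sum_{j>n}\pi_j/(2n)$, which is too large by (14).

Otherwise, each active $k$ forfeits at least $(3\pi_k/n)\,\ell(1/2)\ge9\pi_k/(8n)$ at $u_k$. This is also too large, unless no class is active. The claim follows, and so under (14) the label at the origin exceeds $n$.

A uniform weight is proportional to $(\xi_1,\dots,\xi_K)$. A union bound on the failure of (14) gives, at the origin,
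$$\sum_{k\le n}\mathrm{prop}_k\le n(1+\gamma/2)^{-n}\le ne^{-4\sqrt n}\le e^{-3\sqrt n}.$$
On the other hand, suppose $r\in A_K$ has $r_k\ge1/(2n)$, and let $z=\sqrt{2n}$. Using $1-e^{-1/x}\ge1/(1+x)\ge e^{-x}$,
$$h_k(r)\ge\Pr(\xi_k>z)\prod_{j\ne k}\Pr(r_j\xi_j<zr_k)\ge e^{-z-1/(zr_k)}\ge e^{-2\sqrt{2n}}>e^{-3\sqrt n}.$$
So the indirect estimate at the origin has $r_k<1/(2n)$ for every $k\le n$. Its 1-norm error there exceeds 1, and the origin has probability at least $1/8$. ∎
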